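\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The exact sparsity threshold for consistent FDR estimation and adaptive multiple testing of composite nulls under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the false discovery proportion (FDP) when composite nulls are tested on the means of $m$ pairwise Normal random variables whose correlation matrix has largest eigenvalue at most $\kappa$. For a one-sided null separated from the alternative by a gap $u$, the FDP among the $k\gg\kappa$ largest observations can be estimated uniformly consistently if and only if
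$a_m=u\ln(k/\kappa)/\sqrt{2\ln(m/\kappa)}$ tends to infinity. So, even for independent tests and a fixed gap, the number of discoveries must exceed $\exp(C\sqrt{\ln m})$ for every $C$, and this suffices. For a fixed gap we find the exact asymptotic minimax risk: it is the error of best approximation of a unit step outside $(-a_m,a_m)$ by entire functions of exponential type one. Above the threshold, and for any null that is a finite union of intervals, we construct an adaptive single-step procedure. It asymptotically controls the false discovery rate for all means, and when the gap is present it matches an oracle that knows the means and its FDP obeys the weak law of large numbers. Below the threshold, no procedure that controls the false discovery rate can match the oracle for a one-sided null. Two-sided tests of a bounded null have no such threshold.
\end{abstract}
\tableofcontents

\section{Introduction}

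We study simultaneous tests of whether each of many Normal means lies in a given set, such as a half-line or a bounded interval. Such composite nulls arise whenever the direction or the size of an effect matters. The usual error criterion is the false discovery rate (FDR) of \cite{BH}, the expectation of the false discovery proportion (FDP). An adaptive multiple testing procedure (MTP) estimates the FDP of each candidate rejection region and uses the largest region whose estimate is acceptable.

For a point null, the expected number of false discoveries is known once the proportion of true nulls is known \cite{STS}, and this proportion can be estimated consistently \cite{MR,Jin,CaiJin}. For a composite null the proportion is not enough. If the null is $\mu\le0$ and every null mean equals $-1$, then treating these means as $0$ overstates the expected number of false discoveries above a cutoff $t$ by a factor larger than $e^{t}$. Conditioning and discarding \cite{ZSS,TR,EPG} recover part of this loss. Other methods learn the null means under a mixture model, using a finite family of null distributions \cite{Chi}, parametric or finitely supported null priors \cite{Seo}, or deconvolution \cite{SunMcLain}. The distribution of all $m$ means can also be bounded or estimated \cite{Brennan,IW,HanZhang}, but global accuracy says little about a set of discoveries much smaller than $m$.

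The closest work is that of Chen \cite{Chen}. For pairwise Normal statistics under weak dependence, it proves consistency of proportion estimators for point, bounded and one-sided nulls. It also constructs an adaptive single-step MTP whose FDP obeys the weak law of large numbers, provided that the null p-values are identically distributed and a positive fraction of the hypotheses is rejected. The construction of such a procedure for composite nulls in general is left open there. To our knowledge it has also been unknown how few discoveries still permit an assessment of their error rate. We answer both questions.

\subsection{Summary of main contributions}

Firstly, we give a necessary and sufficient condition for consistent estimation of the FDP, or the FDR, among the top $k$ discoveries for a one-sided null. It combines the number of tests, the number of discoveries, the strength of dependence and the gap between null and alternative into one number. For a fixed gap we also obtain the exact asymptotic minimax risk (Theorem \ref{ThmMain}). Under independence the transition occurs at $\ln k\asymp\sqrt{\ln m}$, which lies below every positive power of $m$ and above every power of $\ln m$.

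Secondly, we solve the problem of \cite{Chen} for every null that is a finite union of intervals (Theorems \ref{ThmExist} and \ref{ThmMTP}). The means are deterministic and need no limiting distribution, and the fraction of rejections may vanish. Thirdly, we show that our condition is also necessary for any MTP with FDR control to match the oracle for a one-sided null (Theorem \ref{ThmPower}).

\subsection{Notations and conventions}

The standard Normal density and survival function are $\phi$ and $\bPhi$. We write $\Pb_\mu$ and $\E_\mu$ for probability and expectation when $z\sim\mathcal N_1(\mu,1)$, and $\mathbb V$ for variance. For a matrix, $\|\cdot\|_{\rm op}$ is the spectral norm and $\|\cdot\|_1$ is the sum of the absolute entries. Further, $x\vee y=\max\{x,y\}$, $[x]$ is the integer part of $x$, $\delta_x$ is a unit point mass, and $\iota=\sqrt{-1}$. Limits are taken as $m\to\infty$, and the constant $C$ may change from line to line.

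\subsection{Organization of article}

Section \ref{SecMTP} contains the model and the main results. Section \ref{SecEst} constructs the estimators on which they rest. Section \ref{SecDisc} is a discussion, and the appendix contains all proofs.

\section{Adaptive multiple testing of composite nulls}\label{SecMTP}

We set up the model in Section \ref{SecModel}, give the minimax risk in Section \ref{SecRisk}, and treat adaptive testing in Section \ref{SecAdapt}.

\subsection{Composite nulls, weak dependence and the FDP}\label{SecModel}

Let $z_i\sim\mathcal N_1(\mu_i,1)$ for $1\le i\le m$, let each pair $(z_i,z_j)$ be bivariate Normal, and let $\mathbf R=(\rho_{ij})$ be the correlation matrix of $\mathbf z=(z_1,\ldots,z_m)^\top$. Denote by $\mathcal P(\kappa)$ the set of all such laws, with arbitrary means, for which $\|\mathbf R\|_{\rm op}\le\kappa$. Comparison with the Frobenius norm gives
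\begin{equation}\label{eqNorms}
\|\mathbf R\|_{\rm op}^2\le\|\mathbf R\|_1\le m^{3/2}\|\mathbf R\|_{\rm op}^{1/2}.
\end{equation}
So $\|\mathbf R\|_{\rm op}=o(m)$ is equivalent to the weak correlation of \cite{AS}. The principal correlation structure (PCS) used in \cite{Chen}, namely $\|\mathbf R\|_1=O(m^{2-\beta})$, allows $\kappa=O(m^{1-\beta/2})$. The role of $m/\kappa$ as an effective sample size was established for Normal mixtures in \cite{HanZhang}.

We test $H_{i0}:\mu_i\in\Theta_0$ for each $i$. A single-step MTP rejects $H_{i0}$ when $z_i$ lies in a region $\Gamma$. Put
\[
R(\Gamma)=\sum_i1_{\{z_i\in\Gamma\}},\qquad V(\Gamma;\Theta)=\sum_i1_{\{z_i\in\Gamma,\ \mu_i\in\Theta\}},\qquad \FDP(\Gamma)=\frac{V(\Gamma;\Theta_0)}{R(\Gamma)\vee1}.
\]
For $u>0$, let $\Theta_0^u$ be the set of points at distance less than $u$ from $\Theta_0$. Let $\mathcal P(\kappa,u)$ consist of the laws in $\mathcal P(\kappa)$ with no mean in the gap $\Theta_0^u\setminus\Theta_0$. Without a gap, arbitrarily small changes of the means can move the FDP from $0$ to $1$.

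The gap $u$ and the integers $\kappa$ and $k$ may depend on $m$. \emph{Throughout we assume $1\le\kappa\le k\le m/2$ and $k/\kappa\to\infty$}, and we set
\begin{equation}\label{eqPar}
n=\frac m\kappa,\qquad \nu=\frac k\kappa,\qquad \ell=\ln\nu,\qquad \Lambda=\sqrt{2\ln n},\qquad a_m=\frac{u\ell}{\Lambda}.
\end{equation}

\subsection{Minimax risk for estimating the FDP and FDR}\label{SecRisk}

Consider the one-sided null $\Theta_0=(-\infty,0]$. Let $\Gamma_k=[z_{(k)},\infty)$, where $z_{(k)}$ is the $k$th largest observation, and define
\[
\mathcal M_m=\inf_{\hat q}\ \sup_{\mathcal P(\kappa,u)}\E\,|\hat q(\mathbf z)-\FDP(\Gamma_k)|.
\]
Let $\mathcal B$ be the set of entire functions of exponential type at most $1$ that are real and bounded on $\R$. For $a>0$ put
\[
\eta_g(a)=\sup_{x\in\R,\,|x|\ge a}|g(x)-1_{\{x<0\}}|,\qquad \mathcal E(a)=\inf_{g\in\mathcal B}\eta_g(a).
\]
The function $\mathcal E$ is continuous and positive, and it decreases from $1/2$ to $0$ (Lemma \ref{LmDual}). Eremenko and Yuditskii \cite[Theorems 2 and 3]{EY} expressed it through a conformal map and showed that $\mathcal E(a)\sim(2\pi a)^{-1/2}e^{-a}$ as $a\to\infty$.

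\begin{theorem}\label{ThmMain}
There is an absolute constant $c>0$ such that
\begin{equation}\label{eqSandwich}
\mathcal E(2a_m)-o(1)\le\mathcal M_m\le\mathcal E(ca_m)+o(1).
\end{equation}
Hence $\mathcal M_m\to0$ if and only if $a_m\to\infty$. If $\ln\nu=o(\ln n)$, or if $u\sqrt{\ln n}\to\infty$, then
\begin{equation}\label{eqExact}
\mathcal M_m=\mathcal E\left(\frac{u\ln(k/\kappa)}{\sqrt{2\ln(m/\kappa)}}\right)+o(1).
\end{equation}
The same assertions hold when the target is the FDR, $\E[\FDP(\Gamma_k)]$. The lower bounds hold even when $\mathbf z$ is jointly Normal and $\mathbf R$ is known.
\end{theorem}

Formula (\ref{eqExact}) always applies when $u$ is fixed. For independent tests and $k=[\exp(x\sqrt{2\ln m})]$, the minimax risk tends to $\mathcal E(ux)$. If $k$ is a power of $\ln m$, the risk tends to $1/2$, so no estimator improves on the constant $1/2$ in the worst case. In all these cases the FDP does concentrate around the FDR. Stability of the FDP and the ability to estimate it are therefore different matters for composite nulls.

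The following heuristic explains the threshold. An observation whose mean lies a large distance $\lambda$ below the cutoff exceeds the cutoff, when it does, by a nearly exponential amount with rate $\lambda$. Recovering the means of the discoveries thus resembles inverting a Laplace transform, and $k$ observations resolve $\lambda$ to relative accuracy of order $1/\ln k$. With $m$ tests, $\lambda$ can be of order $\sqrt{\ln m}$.

For PCS we obtain the following.

\begin{corollary}\label{CorPCS}
Replace the constraint $\|\mathbf R\|_{\rm op}\le\kappa$ by $\|\mathbf R\|_1\le2m^{2-\beta}$ with $\beta\in(0,1]$. Let $k=[m^{1-\vartheta}]$ with $\vartheta\in(0,1)$, and let $u$ be bounded. Then $\FDP(\Gamma_k)$ can be estimated uniformly consistently if and only if $\vartheta<\beta/2$ and $u\sqrt{\ln m}\to\infty$.
\end{corollary}

\subsection{An adaptive single-step procedure and its optimality}\label{SecAdapt}

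Let $\mathcal G$ be one of three families of regions: all two-tailed regions $(-\infty,t_-]\cup[t_+,\infty)$, where a tail may be empty; the right-tailed regions; or the two-tailed regions symmetric about a given point. Call an estimator $\hat V$ \emph{$(k,u)$-consistent on $\mathcal G$} if, for each $\eps>0$, with probability tending to $1$ uniformly over $\mathcal P(\kappa)$,
\begin{equation}\label{eqBracket}
V(\Gamma;\Theta_0)-\eps\{R(\Gamma)\vee k\}\le\hat V(\Gamma)\le V(\Gamma;\Theta_0^u)+\eps\{R(\Gamma)\vee k\}\quad\text{for all }\Gamma\in\mathcal G.
\end{equation}
No gap is assumed here. When the gap is present, (\ref{eqBracket}) says that $\hat V/R$ estimates the FDP simultaneously for all regions with at least $k$ rejections.

\begin{theorem}\label{ThmExist}
There is an explicit $(k,u)$-consistent estimator in each of the following cases.
\begin{enumerate}
\item $\Theta_0$ is a union of a fixed number of intervals at mutual distances at least $2u$, $\mathcal G$ is any of the three families, and $a_m\to\infty$. The intervals may be points or half-lines and may depend on $m$.
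\item $\Theta_0$ is a fixed bounded interval or a point, $\mathcal G$ consists of the regions symmetric about its midpoint, and $u$ is fixed.
\end{enumerate}
\end{theorem}

The second case needs nothing beyond $k/\kappa\to\infty$. So the usual two-sided tests of a bounded null escape the threshold in Theorem \ref{ThmMain}.

Given such an estimator and a level $\alpha\in(0,1)$, define the adaptive single-step MTP as follows. Among the regions in $\mathcal G$ whose cutoffs are placed at observations, choose
\begin{equation}\label{eqMTP}
\hat\Gamma\in\arg\max\{R(\Gamma):\ R(\Gamma)\ge k,\ \hat V(\Gamma)\le\alpha R(\Gamma)\},
\end{equation}
and put $\hat\Gamma=\emptyset$ if no region is feasible. Let $\pi_{0,m}$ be the proportion of true nulls.

\begin{theorem}\label{ThmMTP}
In either case of Theorem \ref{ThmExist}, for each $\eps>0$, the following hold with probability tending to $1$ uniformly over $\mathcal P(\kappa)$.
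\begin{enumerate}
\item $\FDP(\hat\Gamma)\le\alpha+\eps$. In particular, the FDR is uniformly at most $\alpha+o(1)$.
\item $R(\hat\Gamma)\ge R(\Gamma)$ for every $\Gamma\in\mathcal G$ with $R(\Gamma)\ge k$ and $V(\Gamma;\Theta_0^u)\le(\alpha-\eps)R(\Gamma)$.
\item If the law is in $\mathcal P(\kappa,u)$ and $\hat\Gamma\ne\emptyset$, then $\FDP(\hat\Gamma)$ and $\hat V(\hat\Gamma)/R(\hat\Gamma)$ are both within $\eps$ of $\min\{\alpha,\pi_{0,m}\}$.
\end{enumerate}
\end{theorem}

The region in the second assertion may be chosen by an oracle that sees both the data and the means. Suppose that the gap is present and that such a region exists with probability tending to $1$. Then the FDP of the procedure obeys the weak law of large numbers, its FDR is $\min\{\alpha,\pi_{0,m}\}+o(1)$, and $\hat V(\hat\Gamma)/R(\hat\Gamma)$ estimates both consistently. This is the procedure asked for in the Discussion of \cite{Chen}.

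Under PCS and with $k\asymp m$, the condition $a_m\to\infty$ reads $u\sqrt{\ln m}\to\infty$, which \cite{Chen} already requires for proportion estimation. If $\kappa=o(m)$, the single choice $k=[\kappa\exp\{(\ln n)^{3/4}\}]$ and $u=(\ln n)^{-1/8}$ serves all fixed gaps and all numbers of discoveries above $\kappa n^{\eps}$ at once.

The next result shows that the condition $a_m\to\infty$ cannot be avoided by a procedure that bypasses estimation of the FDP.

\begin{theorem}\label{ThmPower}
Let $\Theta_0=(-\infty,0]$. Take any MTP, single-step or not, whose FDR is at most $\alpha+o(1)$ uniformly over $\mathcal P(\kappa,u)$, and let $\hat R$ be its number of rejections. If $a_m$ is bounded, then for some $\eps>0$,
\[
\liminf_{m\to\infty}\sup_{\mathcal P(\kappa,u)}\Pb\{\FDP(\Gamma_k)\le\alpha-\eps,\ \hat R<(1-\eps)k\}>0.
\]
If $a_m\to0$, then for every $\eps\in(0,1)$,
\[
\liminf_{m\to\infty}\sup_{\mathcal P(\kappa,u)}\Pb\{\FDP(\Gamma_k)\le\eps,\ \hat R<\eps k\}\ge1-\alpha.
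\]
\end{theorem}

Thus, well below the threshold, almost all of the $k$ largest observations can be true discoveries while a valid procedure makes only $o(k)$ rejections with probability about $1-\alpha$ or more.

\section{Estimators of the number of false discoveries}\label{SecEst}

Write $R(t)=R([t,\infty))$, $\bar R(t)=\E R(t)$ and $V(t,b)=V([t,\infty);(-\infty,b])$. We construct an estimator of $V(t,b)$ in Section \ref{SecConstr} and bound its error in Section \ref{SecErr}. General nulls and regions are then handled by differences and reflection.

\subsection{Construction via integral equations}\label{SecConstr}

Following \cite{Jin,Chen}, we seek a matching function $K$ whose expectation is a prescribed function of $\mu$. Here the target is $1_{\{\mu\le b\}}\bPhi(t-\mu)$, and the error must be small \emph{relative to} $\bPhi(t-\mu)$. A change of variable shows that, for any interval $J$ and real $s$ and $t'$,
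\begin{equation}\label{eqShift}
\E_\mu\big[e^{s(z-t')-s^2/2}\,1_{\{z-s\in J\}}\big]=e^{s(\mu-t')}\,\Pb_\mu(z\in J).
\end{equation}
Identities of this kind underlie the $u,v$ method of Robbins \cite{Robbins}. It remains to approximate a step in $\mu$ by a sum of real exponentials with controlled coefficients.

For an integer $N\ge2$, define the entire function
\[
h(x)=\frac4\pi\sum_{j\text{ odd},\ 1\le j<N^2}\Big(1-\frac j{N^2}\Big)\frac{\sinh\{j(x+1/4)/N\}}{j\cosh\{j/(4N)\}},
\]
which has period $2\pi N\iota$. On the lines $\Re x=0$ and $\Re x=-1/2$, its imaginary part is a Fej\'er mean of the square wave $\operatorname{sgn}\sin(\Im x/N)$. So the maximum principle gives
\begin{equation}\label{eqh1}
|\Im h(x)|\le1\quad\text{for }-1/2\le\Re x\le0.
\end{equation}
On the real line $h'\ge h_N:=h'(-1/4)>0$, and convergence of Riemann sums gives
\begin{equation}\label{eqh2}
\lim_{N\to\infty}h_N=\frac2\pi\int_0^\infty\sech(s/4)\,ds=4.
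\end{equation}
Let $A=A_N=1+\sup_{|\Re x|\le4}|\Im h(x)|$.

Fix $g\in\mathcal B$ and a bandwidth $T$. Put $B=\sqrt{\ell/2}$, $t'=t\vee(b-B)$ and $J=[t',t'+2B)$. Our discriminant function is
\[
\psi(x)=g\Big(T\Big\{h(x)-h\Big(\frac{b-t'}\Lambda\Big)\Big\}\Big)=\sum_{j\in\mathbb Z}c_je^{jx/N},
\]
to be evaluated at $x=(\mu-t')/\Lambda$. The Laurent expansion exists because $\psi$ is entire and periodic, and its coefficients are real. With $s_j=j/(N\Lambda)$, define
\begin{equation}\label{eqK}
K_{t,b}(z)=1_{\{t\le z<t'\}}+\sum_{|j|\le NAT}c_j\,e^{s_j(z-t')-s_j^2/2}\,1_{\{z-s_j\in J\}},\qquad \hat V(t,b)=\sum_{i=1}^mK_{t,b}(z_i).
\end{equation}
The terms with $j<0$ use observations that just missed the cutoff. For consistency alone, it suffices to take $N=2$ and
\[
g_0(x)=\int_x^\infty\frac{1-\cos y}{\pi y^2}\,dy,
\]
for which $g_0\in\mathcal B$, $0\le g_0\le1$ on $\R$ and $\eta_{g_0}(a)\le2/(\pi a)$.

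\subsection{Bias and oscillation of the estimator}\label{SecErr}

\begin{theorem}\label{ThmEst}
There is a constant $C$, depending only on $g$ and $N$, such that the following hold when $\nu\ge C$, $1\le T\le\ell/2$ and $AT\le\ln n$.
\begin{enumerate}
\item Let $p=\bPhi(t-\mu)$ and $\Delta=C\{(e^{-T}+\nu^{-1/4})p+n^{-1}\}$. If $|\mu-b|\ge r>0$, then
\[
|\E_\mu K_{t,b}(z)-1_{\{\mu\le b\}}\,p|\le\eta_g(h_NTr/\Lambda)\,p+\Delta.
\]
If $0\le g\le1$ on $\R$, then $-\Delta\le\E_\mu K_{t,b}(z)\le p+\Delta$ for every $\mu$.
\item Let $\theta=\sqrt{\ell/\ln n}$. Under each law in $\mathcal P(\kappa)$, with probability at least $1-C/\ell$, simultaneously for all $t$ and $b$,
\[
|\hat V(t,b)-\E\hat V(t,b)|\le C\ell^3\nu^{-1/2}e^{T(1+3A^2\theta)}\{\bar R(t)\vee k\}.
\]
\end{enumerate}
\end{theorem}

We will take $T=\gamma\ell$. Call a constant $\gamma$ \emph{admissible} if $\gamma=\gamma_N:=1/(4+12A^2)$, or if $0<\gamma<1/2$ and $\ell=o(\ln n)$. For admissible $\gamma$ the hypotheses of the theorem hold for large $m$. Moreover, both the oscillation bound and the sum of $\Delta$ over the $m$ means are $o(1)\{\bar R(t)\vee k\}$, uniformly in $t$, $b$ and the law.

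\section{Discussion}\label{SecDisc}

For a one-sided null, the single condition $a_m\to\infty$ decides whether the FDP can be estimated, whether the FDR can be estimated, and whether the oracle can be matched under FDR control. Dependence enters only through $m/\kappa$ and $k/\kappa$. Neither joint Normality nor knowledge of $\mathbf R$ improves the threshold or the limit (\ref{eqExact}).

Some questions remain. When $\ln\nu\asymp\ln n$ and $u\asymp(\ln n)^{-1/2}$, we have only the bounds (\ref{eqSandwich}), and not the exact limit. For two-sided tests of a bounded null, we have not determined how fast the gap may shrink. Our procedures need an upper bound on $\|\mathbf R\|_{\rm op}$ and equal, known variances. Finally, the estimators were designed for asymptotic optimality, and we have not studied them numerically.

\appendix
\section{Proofs}

We begin with three lemmas and Theorem \ref{ThmEst}, then construct the least favorable priors, and finally prove the results of Section \ref{SecMTP}. We use two classical facts about $g\in\mathcal B$: the bound $|g(x)|\le\|g\|_\infty e^{|\Im x|}$ on $\mathbb C$, and Bernstein's inequality $\|g'\|_\infty\le\|g\|_\infty$. Here the norms are taken on $\R$; see \cite{Boas}.

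\subsection{Three auxiliary lemmas}

The first lemma combines a known variance inequality (see \cite{GuoZhang}) with the Rademacher--Menshov argument. Put $w(v)=\sqrt v\ln^2v$.

\begin{lemma}\label{LmConc}
Let $f_i:\R\to[0,1]$ be measurable, $W(t)=\sum_if_i(z_i)1_{\{z_i\ge t\}}$ and $\bar W=\E W$. For large $\nu$ and each law in $\mathcal P(\kappa)$, with probability at least $1-C/\ell$,
\[
|W(t)-\bar W(t)|\le\kappa\,w\big(\{\bar W(t)\vee k\}/\kappa\big)\quad\text{for all }t.
\]
The right side is at most $\ell^2\nu^{-1/2}\{\bar W(t)\vee k\}$.
\end{lemma}

\begin{proof}
Let $F_i(z_i)$ be square integrable, with coefficients $F_{ir}$ in the orthonormal Hermite polynomials of $z_i-\mu_i$. Then $\mathsf{cov}\{F_i(z_i),F_j(z_j)\}=\sum_{r\ge1}F_{ir}F_{jr}\rho_{ij}^r$. The matrix $\kappa\mathbf I-(\rho_{ij}^r)$ is the entrywise product of $\kappa\mathbf I-\mathbf R$ and $(\rho_{ij}^{r-1})$, so it is positive semidefinite by Schur's theorem. Hence $\mathbb V\sum_iF_i(z_i)\le\kappa\sum_i\mathbb VF_i(z_i)$.

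Let $D=W-\bar W$ and $t_0=\infty$. Choose $t_j$ with $\bar W(t_j)=j\kappa$ while $j\kappa<\bar W(-\infty)$, and put $t_j=-\infty$ afterwards. Then $\E\{D(t_j)-D(t_i)\}^2\le\kappa^2|j-i|$. Each $D(t_j)$ with $j\le2^q$ is a sum of at most $q+1$ increments over dyadic blocks of distinct lengths. So the Cauchy--Schwarz inequality gives
\[
\E\max_{j\le2^q}D(t_j)^2\le(q+1)^22^q\kappa^2.
\]
By Markov's inequality, outside an event of probability $C/\ell$, we have $\max_{j\le2^q}|D(t_j)|\le\kappa2^{q/2}q^2/10$ for all $q\ge\log_2\nu$. Given $t$, let $v=\{\bar W(t)\vee k\}/\kappa$ and take $q$ with $2^{q-1}\le v<2^q$. Since $W$ and $\bar W$ are monotone, $|D(t)|\le\max_{j\le2^q}|D(t_j)|+\kappa\le\kappa w(v)$.
\end{proof}

Taking $f_i=1$ or $f_i=1_{\{\mu_i\in\Theta\}}$, we see that $R(t)$ and $V([t,\infty);\Theta)$ differ from their means by $o(1)\{\bar R(t)\vee k\}$, uniformly in $t$ and with probability tending to $1$. In particular, $R(t)\vee k$ and $\bar R(t)\vee k$ are interchangeable in error terms.

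We also need a remark on ties. The event $z_i\pm z_j=x$, for a fixed $x$, has probability zero unless $|\rho_{ij}|=1$. A set of perfectly correlated variables has at most $\kappa$ members, since its size is an eigenvalue of a principal submatrix of $\mathbf R$. So almost surely at most $\kappa$ observations are tied at any cutoff, and $k\le R(\Gamma_k)<k+\kappa$.

Call $(H_0,H_1)$ an \emph{$a$-pair} if both are probability measures on $X_a=\{x\in\R:|x|\ge a\}$ and their Fourier transforms agree on $[-1,1]$. Write $q_e=H_e((-\infty,0))$ for $e=0,1$. The use of duality to turn best approximation into a pair of priors follows \cite{LNS,CaiLow}.

\begin{lemma}\label{LmDual}
The function $\mathcal E$ is nonincreasing, continuous and positive, with $\mathcal E(0+)=1/2$ and $\mathcal E(\infty)=0$. For each $a>0$ there is an $a$-pair with $q_0-q_1\ge2\mathcal E(a)$.
\end{lemma}

\begin{proof}
Monotonicity is clear. The choices $g=1/2$ and $g=g_0$ give $\mathcal E\le1/2$ and $\mathcal E(\infty)=0$.

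Suppose $\eta_g(a)\le1$. On $\mathbb C\setminus X_a$ we have $\Re\sqrt{a^2-x^2}\ge|\Im x|$. So $g(x)e^{-\sqrt{a^2-x^2}}$ is bounded there, with boundary modulus at most $2$. The Phragm\'en--Lindel\"of principle gives $\|g\|_\infty\le2e^a$, whence $\|g'\|_\infty\le2e^a$. Therefore $\mathcal E(a')\le\mathcal E(a)+2e^a(a-a')$ for $a'<a$, and $1-2\mathcal E(a)\le4ae^a$. This proves continuity and $\mathcal E(0+)=1/2$. If $\mathcal E(a)=0$, Montel's theorem would produce an entire function equal to $1$ on one half-line and $0$ on another, which is impossible.

The function $1_{\{x<0\}}-g_0$ belongs to $C_0(X_a)$. Its distance from the subspace $\mathcal B_0$ of members of $\mathcal B$ that vanish at $\pm\infty$ is at least $\mathcal E(a)$. By the Hahn--Banach and Riesz theorems, some signed measure $\xi$ on $X_a$ of total variation $1$ annihilates $\mathcal B_0$ and satisfies $\int(1_{\{x<0\}}-g_0)\,d\xi\ge\mathcal E(a)$. Each $g\in\mathcal B$ is the bounded pointwise limit of $g((1-\eps)x)\sin(\eps x)/(\eps x)\in\mathcal B_0$. So $\xi$ annihilates $\mathcal B$, which contains $g_0$ as well as $\cos sx$ and $\sin sx$ for $|s|\le1$. Take $H_0=2\xi^+$ and $H_1=2\xi^-$.
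\end{proof}

The last lemma is a dual form of the classical fact that functions analytic in a strip are well approximated by functions of exponential type.

\begin{lemma}\label{LmStrip}
Let $(H_0,H_1)$ be an $a$-pair and $T>1$. If $F$ is analytic with $|F|\le1$ on $|\Im x|<T$, then $|\int F\,d(H_0-H_1)|\le4(1+T)e^{-T}$.
\end{lemma}

\begin{proof}
Let $\xi=H_0-H_1$ and $1\le T'<T$. The Poisson formula for a strip gives $F=P*F_1$ on $\R$, where $F_1(y)=\{F(y+\iota T')+F(y-\iota T')\}/2$ and $P$ is the even density with Fourier transform $\sech(T's)$. So $|\int F\,d\xi|\le\|P*\xi\|_{L^1}$.

The function $\sech(T's)$ is convex on $[1,\infty)$. Replace it on $[0,1]$ by its tangent at $1$ and extend evenly. By P\'olya's criterion, the result is the Fourier transform of a nonnegative function $Q$ with integral $(1+T'\tanh T')\sech T'\le2(1+T')e^{-T'}$. The Fourier transform of $\xi$ vanishes on $[-1,1]$, so $P*\xi=Q*\xi$. Since $\xi$ has total variation at most $2$, letting $T'\uparrow T$ completes the proof.
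\end{proof}

\subsection{Proof of Theorem \ref{ThmEst}}

For real $x$, Cauchy's estimate gives $|c_j|e^{jx/N}\le\sup_y|\psi(x+\iota y)|$. Taking $x=0$, $-1/2$ and $\pm4$, and using (\ref{eqh1}), we obtain
\begin{equation}\label{eqCoef}
|c_j|\le Ce^{T},\qquad |c_j|\le Ce^{T-|j|/(2N)}\ \ (j<0),\qquad |c_j|\le Ce^{(A-1)T-4|j|/N}.
\end{equation}

\emph{Part I: the bias.} Let $\psi_*$ be the expansion of $\psi$ restricted to $|j|\le NAT$, and let $x=(\mu-t')/\Lambda$. By (\ref{eqShift}),
\[
\E_\mu K_{t,b}(z)=\Pb_\mu(t\le z<t')+\psi_*(x)\Pb_\mu(z\in J).
\]
If $|x|\le3$, the last bound in (\ref{eqCoef}) gives $|\psi_*(x)-\psi(x)|\le Ce^{-T}$. If $|x|>3$, put $y=|x|-1>2$. The same bound and the boundedness of $\psi$ on $\R$ give $|\psi_*(x)-\psi(x)|\le Ce^{ATy}\le Cn^y$. Since $2B\le\Lambda$, the distance from $\mu$ to $J$ is at least $\Lambda y$, so $\Pb_\mu(z\in J)\le n^{-y^2}$. In both cases $\E_\mu K_{t,b}(z)$ is within $C(e^{-T}p+n^{-1})$ of
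\[
Q=\Pb_\mu(t\le z<t')+\psi(x)\Pb_\mu(z\in J).
\]
If $0\le g\le1$, then $0\le Q\le p$, as required.

Now let $|\mu-b|\ge r$ and $\eta=\eta_g(h_NTr/\Lambda)$. Since $h'\ge h_N$, we have $|\psi(x)-1_{\{\mu\le b\}}|\le\eta$. Note that $\bPhi(y+B)\le e^{-B^2/2}\bPhi(y)=\nu^{-1/4}\bPhi(y)$ for $y\ge0$. If $\mu<b$, then $t'+2B\ge(t\vee b)+B$ gives
\[
|Q-p|\le\eta p+\Pb_\mu(z\ge t'+2B)\le(\eta+\nu^{-1/4})p.
\]
If $\mu>b$, then $|Q|\le\eta p+\Pb_\mu(t\le z<t')$. The last probability vanishes unless $t<t'=b-B$, and then it is at most $\bPhi(B)\le\nu^{-1/4}/2\le\nu^{-1/4}p$.

\emph{Part II: the oscillation.} We have $\phi/\bPhi\le\Lambda+1$ on $(-\infty,\Lambda]$. Hence, for $s\ge0$ and all real $y$,
$\bPhi(y-s)\le e^{s(\Lambda+1)}\{\bPhi(y)+\bPhi(\Lambda)\}$. Since $m\bPhi(\Lambda)\le\kappa$, setting $v=\{\bar R(t)\vee k\}/\kappa$ gives
\begin{equation}\label{eqGrowth}
\bar R(t-s)\le2\kappa v\,e^{s(\Lambda+1)}.
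\end{equation}
Work on the event of Lemma \ref{LmConc} for $W=R$. If $f$ is right continuous, has bounded variation and vanishes on $(-\infty,x_0)$, then $\sum_if(z_i)=\int_{[x_0,\infty)}R\,df$. So this sum differs from its mean by at most $\|f\|_{\rm TV}\sup_{x\ge x_0}|R(x)-\bar R(x)|$.

Let $S=AT/\Lambda$, so that $|s_j|\le S$. The function multiplying $c_j$ in (\ref{eqK}) vanishes below $t+s_j$ and has total variation at most $2\exp(2BS+S^2/2)$. For $j\ge0$, and for the first term of (\ref{eqK}), the supremum above is at most $\kappa w(v)$. For $j<0$ it is at most $C\kappa w(v)e^{|j|/(2N)+S/2}$, by (\ref{eqGrowth}) and $AT+S\le C\ln v$. The factor $e^{|j|/(2N)}$ is cancelled by the second bound in (\ref{eqCoef}). There are at most $C\ell$ terms, so
\[
|\hat V(t,b)-\E\hat V(t,b)|\le C\ell\,\kappa w(v)\exp(T+2BS+S^2/2+S/2).
\]
Finally, $2BS=AT\theta$, $S^2/2\le A^2T\theta$, $S/2\le AT\theta$ and $w(v)\le v\ell^2\nu^{-1/2}$. This completes the proof.

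\subsection{Least favorable priors}

\begin{lemma}\label{LmPrior}
Let $\Theta_0=(-\infty,0]$ and let $(H_0,H_1)$ be an $a$-pair. Suppose that $\limsup2a_m<a$, or that $\ell=o(\ln n)$ and $\limsup a_m<a$. Then for large $m$ there are mixtures $\Pb_0$ and $\Pb_1$ of jointly Normal laws in $\mathcal P(\kappa,u)$, all with the same $\mathbf R$, such that the two laws of $\mathbf z$ have total variation distance $o(1)$ and $\FDP(\Gamma_k)\to q_e$ in $\Pb_e$-probability.
\end{lemma}

\begin{proof}
Translate so that the gap is $(-u/2,u/2)$. Split the indices into $n'=\lceil n\rceil$ blocks, all of size $\kappa$ except possibly one smaller block. Coordinates within a block are identical, and different blocks are independent, so $\|\mathbf R\|_{\rm op}=\kappa$. Draw the block means independently from a prior $G_e$, and let $f_e=G_e*\phi$.

We will find $G_e$ with no mass in the gap, and a cutoff $t$, such that:
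\begin{enumerate}
\item[(a)] the $n'$-fold products of $f_0$ and $f_1$ have total variation distance $o(1)$;
\item[(b)] the expected number of blocks with value at least $t$ is $\nu\{1+o(1)\}$, and the expected number of such blocks with negative mean is $\nu\{q_e+o(1)\}$.
\end{enumerate}
This suffices. Indeed, the counts in (b) are binomial, so $R(t)/k\to1$ and $\FDP([t,\infty))\to q_e$ in probability. The rejection sets of $[t,\infty)$ and $\Gamma_k$ are nested, so they differ by $o(k)$ indices in probability. By passing to subsequences, we may treat two cases separately.

\emph{Case 1: $\nu\le\sqrt n$.} Let $L=\sqrt{2\ln(n/\nu)}$. Then $L\ge\Lambda/\sqrt2$, and $L/\Lambda\to1$ if $\ell=o(\ln n)$. So either hypothesis gives $\limsup u\ell/L<a$. For a small fixed $\eps>0$, put
\[
t=\frac L4,\qquad d=\Big(\frac14-\eps\Big)L,\qquad T=\Big(\frac12+\eps\Big)\ell,\qquad \zeta(x)=\frac{4d}\pi\arctan\tanh\frac{\pi x}{4T}.
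\]
The function $\zeta$ maps the strip $|\Im x|<T$ conformally onto the strip $|\Re\mu|<d$. It is odd and increasing on $\R$, and $\zeta(x)\sim xd/T$ for fixed $x\ne0$. Hence $\zeta(a)\ge u/2$ for large $m$ if $\eps$ is small enough. Set
\[
\lambda_1=t-d=\eps L,\qquad \lambda_2=t+d,\qquad \lambda_3=2\lambda_2+\eps L=(1-\eps)L.
\]
Let $\tilde H_e$ be the image of $H_e$ under $\zeta$ plus the two atoms $\ell^{-1}(\delta_{t-\lambda_1}+\delta_{t-\lambda_3})$. These atoms yield few discoveries, but their sampling noise will hide the difference between the priors. With $c_t=\phi(t)/\bPhi(t)\le L$, define
\[
n'G_e(d\mu)=\frac{\nu c_t}{\phi(t-\mu)}\,\tilde H_e(d\mu)+n_e\,\delta_{-L}(d\mu),
\]
where $n_e$ makes the total mass equal to $n'$. The first term has mass at most $C\nu Le^{\lambda_3^2/2}\le CnLe^{-\eps L^2/2}=o(n)$. So $n_e\ge n'/2$, and $G_e$ is a probability measure with no mass in the gap.

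To prove (b), note that the atom at $-L$ contributes at most $n'\bPhi(5L/4)=o(\nu)$ to the expected count. Let $\varrho=\bPhi/\phi$, so that $\varrho(y)\sim1/y$ as $y\to\infty$. The other means in a set $U$ contribute
\[
\nu\int_U\frac{\varrho(t-\mu)}{\varrho(t)}\,\tilde H_e(d\mu).
\]
The integrand is at most $1/\eps$, because $t-\mu\ge\eps L$. It tends to $1$ at $\mu=\zeta(x)$ for each fixed $x$, because $\zeta(x)=o(t)$. Dominated convergence gives (b).

To prove (a), observe that the first term of $n'G_e$ contributes
\[
\nu c_te^{-y^2/2}\int e^{-(t-\mu)y}\,\tilde H_e(d\mu)
\]
to $n'f_e(t+y)$. Let $D(y)$ be the difference between these contributions for $e=0$ and $e=1$. Lemma \ref{LmStrip}, applied to a multiple of $x\mapsto e^{-\{t-\zeta(x)\}y}$, gives
\[
|D(y)|\le4(1+T)e^{-T}\nu c_te^{-y^2/2}\max\{e^{-\lambda_1y},e^{-\lambda_2y}\}.
\]
Under both priors, the two added atoms contribute $f_*(y)=\ell^{-1}\nu c_te^{-y^2/2}(e^{-\lambda_1y}+e^{-\lambda_3y})$. Therefore
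\[
I:=\int\frac{D^2}{f_*}\le C\ell^3e^{-2T}\nu c_t\int_{\R}e^{-\eps L|y|}\,dy\le C\eps^{-1}\ell^3\nu^{-2\eps}\to0.
\]
Also $n_0-n_1=-\int D$, so $(n_0-n_1)^2\le I\int f_*\le In'$. Since $n'f_1(t+y)\ge f_*(y)+n'\phi(t+y+L)/2$,
\[
n'\int\frac{(f_0-f_1)^2}{f_1}\le2I+\frac{4(n_0-n_1)^2}{n'}\le6I.
\]
The chi-squared divergence between the products is thus at most $e^{6I}-1\to0$, which proves (a).

\emph{Case 2: $\nu>\sqrt n$.} Only the first hypothesis can hold, and the usual Fourier construction for deconvolution (as in \cite{CaiJin}) suffices. Let $\omega=2\sqrt\ell$ and $t=-\Lambda$. Let $n'G_e$ be $\nu$ times the image of $H_e$ under $x\mapsto x/\omega$, plus $(n'-\nu)\delta_{-3\Lambda}$. Since $\ell>\Lambda^2/4$, we have $u\sqrt\ell\le2a_m<a$ for large $m$, so $G_e$ has no mass in the gap. Assertion (b) follows from dominated convergence and $n'\bPhi(2\Lambda)\to0$.

For $|f|\le1$, the entire function $F(x)=\int f(z)\phi(z-x/\omega)\,dz$ is bounded by $e^{\omega^2/2}$ on $|\Im x|<\omega^2$. So Lemma \ref{LmStrip} gives
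\[
n'\|f_0-f_1\|_{L^1}\le4\nu(1+\omega^2)e^{-\omega^2/2}=4(1+4\ell)/\nu\to0,
\]
which proves (a).
\end{proof}

\subsection{Proofs of Theorem \ref{ThmMain} and Corollary \ref{CorPCS}}

By passing to subsequences, assume $a_m\to a_*\in[0,\infty]$. Extend $\mathcal E$ to $[0,\infty]$ by continuity.

\emph{Upper bounds.} Let $\hat q$ be $\hat V(z_{(k)},u/2)/R(z_{(k)})$ truncated to $[0,1]$, with $T=\gamma\ell$ for an admissible $\gamma$. Under $\mathcal P(\kappa,u)$ each mean is at distance at least $r=u/2$ from $b=u/2$. Theorem \ref{ThmEst} and Lemma \ref{LmConc} hold uniformly in $t$, so they give
\[
\mathcal M_m\le\eta_g(h_N\gamma a_m/2)+o(1)
\]
for each fixed $g$ and $N$. If $a_*=0$, take $g=1/2$. Otherwise, for any $0<a<h_N\gamma a_*/2$, take $g$ nearly attaining $\mathcal E(a)$. By continuity, $\limsup\mathcal M_m\le\mathcal E(h_N\gamma a_*/2)$. The choice $N=2$ gives the upper bound in (\ref{eqSandwich}) with $c=h_2\gamma_2/2$. If $\ell=o(\ln n)$, let $\gamma\uparrow1/2$ and $N\to\infty$. Then (\ref{eqh2}) gives $\limsup\mathcal M_m\le\mathcal E(a_*)$.

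\emph{Lower bounds.} We may assume $a_*<\infty$. Take any $a>2a_*$, or any $a>a_*$ when $\ell=o(\ln n)$. Apply Lemma \ref{LmPrior} to the pair in Lemma \ref{LmDual}. For any estimator with values in $[0,1]$, the average of its risks under $\Pb_0$ and $\Pb_1$ is at least $(q_0-q_1)/2-o(1)\ge\mathcal E(a)-o(1)$. Letting $a$ decrease proves (\ref{eqSandwich}), and proves (\ref{eqExact}) when $\ell=o(\ln n)$.

Now suppose $u\sqrt{\ln n}\to\infty$. If $a_*=\infty$, both sides of (\ref{eqExact}) tend to $0$. Otherwise $\ell/\ln n=\sqrt2a_m/(u\sqrt{\ln n})\to0$, and the previous case applies.

\emph{The FDR.} Let $\bar R(t_k)=k$. By Lemma \ref{LmConc} and the remark on ties, the nested rejection sets of $\Gamma_k$ and $[t_k,\infty)$ differ by $o(k)$ indices in probability. So $\FDP(\Gamma_k)-\E V(t_k,0)/k\to0$ in probability, uniformly over the laws. Hence $\E|\FDP(\Gamma_k)-\E\,\FDP(\Gamma_k)|\to0$ uniformly, and the two minimax risks differ by $o(1)$.

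\emph{The corollary.} If $\vartheta<\beta/2$, use (\ref{eqNorms}) to take $\kappa=\lceil\sqrt2m^{1-\beta/2}\rceil$. Then $a_m\asymp u\sqrt{\ln m}$, and sufficiency follows. The class contains $\mathcal P(1,u)$, so $u\sqrt{\ln m}\to\infty$ is necessary. If $\vartheta\ge\beta/2$, let $k$ coordinates be identical with common mean $0$ or $u$, and let the others be independent with mean $-m$. Then $\|\mathbf R\|_1\le k^2+m\le2m^{2-\beta}$, and the FDP tends to $1$ or $0$ respectively. The total variation distance between the two laws stays away from $1$ because $u$ is bounded. This completes the proof.

\subsection{Proof of Theorem \ref{ThmExist}}

\emph{First case.} The counts in (\ref{eqBracket}) are additive over the two tails and over the components of $\Theta_0$ and $\Theta_0^u$. A left tail becomes a right tail by reflection. So it suffices to treat $\Gamma=[t,\infty)$ and one interval with endpoints $b_1\le b_2$. Take $g=g_0$, $N=2$, $T=\gamma_2\ell$ and
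\[
\hat V(\Gamma)=\hat V(t,b_2+u/2)-\hat V(t,b_1-u/2),
\]
where $\hat V(t,\infty)=R(t)$ and $\hat V(t,-\infty)=0$.

Apply the first part of Theorem \ref{ThmEst} with $r=u/2$, noting that $\eta_{g_0}(ca_m)\to0$. Up to an error $o(1)p+C/n$, a mean $\mu$ contributes $p=\bPhi(t-\mu)$ to $\E\hat V(\Gamma)$ if $\mu\in\Theta_0$. It contributes $0$ if $\mu\notin\Theta_0^u$, and a number in $[0,p]$ otherwise. Summing over the means, and using the second part of Theorem \ref{ThmEst} with Lemma \ref{LmConc}, gives (\ref{eqBracket}).

\emph{Second case.} Let the midpoint be $0$, so that $\Gamma=\{|z|\ge t\}$, and fix $\eps>0$. By the Weierstrass theorem on $[0,e]$, there is a polynomial $Q(y)=\sum_{j=0}^dQ_jy^j$ such that
\begin{equation}\label{eqPoly}
1_{\Theta_0}(x)-\eps\le Q(e^{-x})\le1_{\Theta_0^u}(x)+\eps\quad\text{for all }x\ge-1.
\end{equation}
Let $f_j(z)=\min\{1,e^{-jz-j^2/2}\}$. For $t\ge t_0$, where $t_0\ge d$ is a constant chosen below, put
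\[
\hat V(\Gamma)=\sum_{j=0}^dQ_j\sum_{\sigma=\pm1}\sum_{i=1}^mf_j(\sigma z_i)1_{\{\sigma z_i\ge t-j\}}.
\]
By (\ref{eqShift}), a mean of absolute value $x$ contributes $Q(e^{-x})\bPhi(t-x)+Q(e^x)\bPhi(t+x)$ to $\E\hat V(\Gamma)$. Its rejection probability is $\bPhi(t-x)+\bPhi(t+x)$. If $x\le1$, then (\ref{eqPoly}) applies to both terms. If $x>1$, then (\ref{eqPoly}) applies to the first term, and the inequality $\bPhi(t+x)\le e^{-2tx}\bPhi(t-x)$ gives
\[
\{1+|Q(e^x)|\}\bPhi(t+x)\le\eps\bPhi(t-x)
\]
once $t_0$ is large enough. Thus
\[
\E V(\Gamma;\Theta_0)-2\eps\E R(\Gamma)\le\E\hat V(\Gamma)\le\E V(\Gamma;\Theta_0^u)+2\eps\E R(\Gamma).
\]
The same inequality shows that each of the $2(d+1)$ inner sums has mean at most $\E R(\Gamma)$. By Lemma \ref{LmConc}, applied to $\mathbf z$ and $-\mathbf z$, each of them deviates from its mean by $o(1)\{\E R(\Gamma)\vee k\}$, uniformly in $t\ge t_0$.

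For $t<t_0$ we have $\E R(\Gamma)\ge m\bPhi(t_0)$. Here use the estimator of the first case with $k$ replaced by $[m/2]$, for which $a_m\to\infty$ because $u$ is fixed. Its error in (\ref{eqBracket}) is $o(m)=o(\E R(\Gamma))$. So (\ref{eqBracket}) holds with $3\eps$ in place of $\eps$. Letting $\eps$ tend to $0$ sufficiently slowly with $m$ completes the proof.

\subsection{Proof of Theorem \ref{ThmMTP}}

Work on the event (\ref{eqBracket}) with $\eps/3$ in place of $\eps$. Every region that is feasible in (\ref{eqMTP}) has FDP at most $\alpha+\eps/3$, which proves the first assertion. A region as in the second assertion is feasible once its cutoffs are moved to observations without changing its rejections. This proves the second assertion.

Under $\mathcal P(\kappa,u)$ we have $|\hat V/R-\FDP|\le\eps/3$ for all regions with $R\ge k$. If $R(\hat\Gamma)=m$, then $\FDP(\hat\Gamma)=\pi_{0,m}\le\alpha+\eps/3$, and the third assertion follows. If $k\le R(\hat\Gamma)<m$, then rejecting everything is infeasible, so $\pi_{0,m}>\alpha-\eps/3$. Moreover, $\hat\Gamma$ can be enlarged within $\mathcal G$ to add between $1$ and $\kappa$ rejections. The enlarged region is infeasible, so its FDP exceeds $\alpha-\eps/3$. Hence
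\[
\alpha-\eps/3-1/\nu\le\FDP(\hat\Gamma)\le\alpha+\eps/3,
\]
and the third assertion follows for large $m$.

\subsection{Proof of Theorem \ref{ThmPower}}

Take an $a$-pair with $a>2\limsup a_m$ and the mixtures of Lemma \ref{LmPrior}. Let $\varpi_i=\Pb_0(\mu_i\notin\Theta_0\mid\mathbf z)$. The blocks are independent and identically distributed, and the Normal family has monotone likelihood ratio. So $\varpi_i$ is the same nondecreasing function of $z_i$ for all $i$. The variable $Y=k^{-1}\sum_{z_i\in\Gamma_k}\varpi_i$ is the conditional expectation of the bounded variable $\{R(\Gamma_k)-V(\Gamma_k;\Theta_0)\}/k$. Hence $Y\to1-q_0$ in $L^1(\Pb_0)$.

Fix $x\in(1-q_0,1]$. If $\hat R\ge xk$, the average of $\varpi_i$ over the rejected hypotheses is at most its average over the $\lceil xk\rceil$ largest observations, and hence at most $Y/x$. So the FDR under $\Pb_0$ is at least $\{1-(1-q_0)/x\}\Pb_0(\hat R\ge xk)-o(1)$. Since the two laws of $\mathbf z$ merge in total variation,
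\begin{equation}\label{eqPower}
\limsup_{m\to\infty}\Pb_1(\hat R\ge xk)\le\frac{\alpha}{1-(1-q_0)/x}.
\end{equation}
Meanwhile $\FDP(\Gamma_k)\to q_1$ under $\Pb_1$, which is a mixture of laws in $\mathcal P(\kappa,u)$.

If $a_m$ is bounded, Lemma \ref{LmDual} provides a pair with $q_0>q_1$. Replace each $H_e$ by $\lambda H_e+(1-\lambda)H$, where $\lambda>0$ is small and the probability measure $H$ on $\{-a,a\}$ is chosen to make $(q_0+q_1)/2=\alpha$. This gives an $a$-pair with $q_1<\alpha<q_0$. For small $\eps$ and $x=1-\eps$, we have $q_1<\alpha-\eps$, and the right side of (\ref{eqPower}) is less than $1$. This proves the first assertion.

If $a_m\to0$, then $a$ may be arbitrarily small, and $q_0-q_1\ge2\mathcal E(a)\to1$ as $a\downarrow0$. Taking $x=\eps$ in (\ref{eqPower}) and letting $a\downarrow0$ proves the second assertion.

\end{document}
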